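# Strictly Proper Scoring Rules and Convexity: A Proof by One Chain of Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A scoring rule is proper if an honest probabilistic forecast maximizes the expected score, and strictly proper if no other forecast does. Gneiting and Raftery (2004) showed that a rule is (strictly) proper on a convex class of probability measures if and only if its expected score function is (strictly) convex and has the scores as subtangents. We prove this theorem from a single chain of two inequalities, involving two forecasts and their mixture. Each inequality is familiar. Once they are joined, convexity and both directions of the strict case can be read off, with no result from convex analysis. The sample space is arbitrary and no regularity condition is imposed. Infinite expected scores are covered, provided that two identical terms in the subtangent inequality are understood to cancel. The strict case needs no such convention when the class has at least two members.

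*Key words and phrases.* Convex function; Expected score; Probabilistic forecast; Savage representation; Strict propriety; Subtangent.

## 1 Introduction

A forecaster who is paid for a predictive distribution should have no reason to misstate her beliefs. If she quotes $P$ and the outcome is $\omega$, a *scoring rule* awards her $S(P,\omega)$. If she believes that $\omega$ has distribution $Q$, she expects to receive the $Q$-average $S(P,Q)$. The rule is *proper* if the quote $P=Q$ always maximizes this average, and *strictly proper* if it is always the only maximizer.

The link between propriety and convexity goes back to McCarthy (1956) and Savage (1971) for finitely many outcomes, and to Hendrickson and Buehler (1971) for densities. Gneiting and Raftery (2004, Theorem 2.1) extended it to convex classes of probability measures on general sample spaces, with scores in the extended real line. The journal version of their paper treats regular rules, for which honest forecasts have finite expected scores (Gneiting and Raftery 2007, Theorem 1).

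Apart from a restatement of definitions, the theorem makes three claims about a proper rule. Its expected score function is convex, strict propriety implies strict convexity, and strict convexity implies strict propriety. The original proof obtains the first claim from a supremum representation and the other two by analogy with an argument of Hendrickson and Buehler. Detailed arguments for the strict case were given by Agarwal (2014) for binary outcomes, and by Waggoner (2021) and Bao and Takatsu (2025) for finitely many outcomes. They treat its two directions by separate calculations.

This note obtains all three claims from one calculation. We place the expected score of an honestly quoted mixture between two bounds that differ in a single term. The upper bound is convexity, and a tie between an honest and a dishonest quote makes the bounds coincide. Neither bound is new, and the best earlier proofs are already short, so the saving in length is modest. The simplification is that no second calculation is needed for the converse. Moreover, the chain contains no subtraction, so it applies to regular and nonregular rules alike.

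Section 2 states and proves the theorem. Section 3 deduces the journal version and examines infinite expected scores. The appendix compares the proof with earlier ones and identifies what is borrowed from them.

## 2 Characterization of proper and strictly proper scoring rules

Throughout, $\mathcal P$ is a convex class of probability measures on a measurable space $(\Omega,\mathcal A)$, and $\overline{\mathbb R}=[-\infty,\infty]$. A sum in $\overline{\mathbb R}$ is *defined* unless it contains both $+\infty$ and $-\infty$. A measurable function $f:\Omega\to\overline{\mathbb R}$ is *$\mathcal P$-quasiintegrable* if, under each member of $\mathcal P$, at least one of $f^+$ and $f^-$ has a finite integral.

A *scoring rule* is a map $S:\mathcal P\times\Omega\to\overline{\mathbb R}$ for which every $S(P,\cdot)$ is $\mathcal P$-quasiintegrable. Writing $S(P,Q)=\int S(P,\omega)\,\mathrm dQ(\omega)$, we call $S$ *proper* if

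$$S(P,Q)\le S(Q,Q)\quad\text{for all } P,Q\in\mathcal P, \tag{1}$$

and *strictly proper* if the inequality is strict whenever $P\ne Q$. We call $G:\mathcal P\to\overline{\mathbb R}$ *convex* if

$$G((1-\lambda)P+\lambda Q)\le(1-\lambda)G(P)+\lambda G(Q)\quad\text{for all } P,Q\in\mathcal P,\ \lambda\in(0,1), \tag{2}$$

with the right-hand side defined, and *strictly convex* if the inequality is strict whenever $P\neq Q$.

A *subtangent* of $G$ at $P$ is a $\mathcal P$-quasiintegrable function $G^*(P,\cdot)$ that satisfies

$$G(Q)\ge G(P)+\int G^*(P,\omega)\,\mathrm dQ(\omega)-\int G^*(P,\omega)\,\mathrm dP(\omega)\quad\text{for all } Q\in\mathcal P. \tag{3}$$

When the first and last terms on the right are the same infinite quantity, added and subtracted, we let them cancel. Gneiting and Raftery (2004) leave this case unspecified, and Section 3.2 explains our reading.

The only property of the integral that we use is its behavior under mixtures. If $P,Q,R\in\mathcal P$ and $M=(1-\lambda)P+\lambda Q$ with $\lambda\in(0,1)$, then

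$$S(R,M)=(1-\lambda)S(R,P)+\lambda S(R,Q), \tag{4}$$

and the sum is defined. Indeed, the corresponding identity holds for the positive and negative parts of $S(R,\cdot)$. One of these has a finite integral under $M$, hence under both $P$ and $Q$, so the two identities can be subtracted.

**Theorem 2.1 (Gneiting and Raftery)** *Let $\mathcal P$ be convex, and read (3) with the cancellation just described. A scoring rule $S$ is (strictly) proper if and only if there is a (strictly) convex function $G:\mathcal P\to\overline{\mathbb R}$ such that, for every $P\in\mathcal P$, we have $G(P)=S(P,P)$ and $S(P,\cdot)$ is a subtangent of $G$ at $P$.*

**Proof.** The only candidate is $G(P)=S(P,P)$. For this function the subtangent condition reads $G(Q)\ge S(P,Q)$, which is (1). We may therefore assume that $S$ is proper, and must show that $G$ is convex, strictly so exactly when $S$ is strictly proper.

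Let $P\ne Q$, $\lambda\in(0,1)$ and $M=(1-\lambda)P+\lambda Q$. By (1) and (4),

$$
\begin{aligned}
(1-\lambda)G(P)+\lambda S(P,Q)&=S(P,M)\\
&\le G(M)=(1-\lambda)S(M,P)+\lambda S(M,Q)\\
&\le(1-\lambda)G(P)+\lambda G(Q).
\end{aligned}\tag{5}
$$

The last sum is defined: if $G(P)=+\infty$, then $G(Q)\ge S(P,Q)>-\infty$ because the first sum is defined, and likewise with $P$ and $Q$ interchanged. Hence $G$ is convex.

If $S$ is strictly proper, then $S(M,P)<G(P)$ and $S(M,Q)<G(Q)$, so the last inequality is strict and $G$ is strictly convex. If not, some $P\ne Q$ satisfy $S(P,Q)=G(Q)$. For this pair the two ends of (5) coincide, so equality holds throughout and $G$ is not strictly convex. ■

Adding two strict inequalities, as we did here, is valid in $\overline{\mathbb R}$, because a real number can be inserted strictly between the two sides of each.

The chain (5) has a direct interpretation. A coin toss decides whether the outcome is drawn from $P$ or from $Q$. One forecaster always quotes $P$, a second quotes the mixture $M$, and a third sees the coin and quotes the selected distribution. Under a proper rule, each does at least as well as the one before. If quoting $P$ costs nothing when $Q$ is true, the first does as well as the third, so seeing the coin is worthless. This view of convexity as the value of information is classical; see DeGroot (1962).

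## 3 Regular and nonregular scoring rules

Following Gneiting and Raftery (2007), we call $S$ *regular* if $S(P,P)$ is finite and $S(P,Q)<+\infty$ for all $P,Q\in\mathcal P$.

### 3.1 Savage representation

The journal version of the theorem allows the subtangent to differ from the score by a constant.

**Corollary 3.1 (Gneiting and Raftery)** *A regular scoring rule $S$ on a convex class $\mathcal P$ is (strictly) proper if and only if*

$$S(P,\omega)=G(P)-\int G^*(P,\omega')\,\mathrm dP(\omega')+G^*(P,\omega) \tag{6}$$

*for all $P\in\mathcal P$ and $\omega\in\Omega$, where $G:\mathcal P\to\mathbb R$ is (strictly) convex and $G^*(P,\cdot)$ is a $P$-integrable subtangent of $G$ at $P$.*

**Proof.** If $S$ is (strictly) proper, take $G$ from Theorem 2.1 and $G^*=S$. Regularity makes $G(P)$ finite and $S(P,\cdot)$ integrable under $P$, so (6) holds. Conversely, integrating (6) under $P$ gives $S(P,P)=G(P)$. Adding a real constant to $G^*(P,\cdot)$ does not change (3), so $S(P,\cdot)$ is a subtangent of $G$ at $P$, and Theorem 2.1 applies. ■

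For $\Omega=\{1,\dots,m\}$ a forecast is a probability vector $p$. With $0\cdot(\pm\infty)=0$, equation (6) becomes

$$S(p,i)=G(p)-\sum_{j=1}^m p_j\,G^*(p,j)+G^*(p,i),$$

which is the representation of Savage (1971), written in $m$ coordinates.

### 3.2 Infinite expected scores

Nonregular proper rules occur in practice. The continuous ranked probability score is proper on the class of all Borel probability measures on $\mathbb R$ (Gneiting and Raftery 2004, Section 4.2). At a distribution function $F$, its expected score function equals $-\int F(y)(1-F(y))\,\mathrm dy$, which is $-\infty$ for the Cauchy distribution.

For such rules, (3) has no meaning without a convention. The two obvious alternatives to cancellation both make the theorem false, even when $\mathcal P$ consists of all distributions on $\{0,1\}$.

Suppose first that an undefined instance of (3) counts as violated. Then the proper rule $S\equiv-\infty$ fails the subtangent condition.

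Suppose next that it counts as satisfied. Let $S(P,\cdot)=+\infty$ if $P$ is the point measure $\delta_1$, and $S(P,\cdot)=0$ otherwise. The expected score function vanishes except at the extreme point $\delta_1$, where it is $+\infty$, so it is convex. Inequality (3) is undefined at $P=\delta_1$ and reads $G(Q)\ge0$ at every other $P$. The subtangent condition is thus met, although $S$ is improper.

In the strict case this question arises only if $\mathcal P$ has a single member.

**Proposition 3.2** *If the convex class $\mathcal P$ has at least two members, every strictly proper scoring rule on $\mathcal P$ is regular.*

**Proof.** Given $P$, let $Q\ne P$ be arbitrary and put $M=\frac12P+\frac12Q$. From $S(P,Q)<S(Q,Q)$ we get $S(P,Q)<+\infty$, and from $S(Q,P)<S(P,P)$ we get $S(P,P)>-\infty$. By (4),

$$\tfrac12S(P,P)+\tfrac12S(P,Q)=S(P,M)<S(M,M),$$

with the sum defined, so $S(P,P)<+\infty$. ■

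On such classes, then, the strict case of Theorem 2.1 holds with (3) read literally, its right-hand side being required to be defined.

## Appendix

We compare the proof of Theorem 2.1 with the closest arguments known to us, using the notation and orientation of Section 2.

*Proofs through convex analysis.* Gneiting and Raftery (2004) obtain convexity by writing $G$ as a pointwise supremum, as do Frongillo and Kash (2014, Theorem 2.3) in their extension to nonconvex classes. For the strict case, Gneiting and Raftery pass through a third condition, that distinct points share no subtangent. They assert its equivalence with strict convexity by analogy with Hendrickson and Buehler (1971). Waggoner (2021, Lemma 3.11) proves such an equivalence in finite dimensions by a cycle of four implications, after developing a theory of linear functions with infinite values. That theory also yields the existence of extended subgradients, which Theorem 2.1 does not assert. The proof in Section 2 needs neither the supremum nor the third condition.

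*Direct proofs.* The second inequality in (5) is the standard direct proof that (strict) propriety implies (strict) convexity; see Brehmer (2017, Theorem 2.4) and Waghmare and Ziegel (2025, Section 2.1). The first inequality underlies the usual proof that a supporting hyperplane touches a strictly convex function only once.

Bao and Takatsu (2025, Section 3.3) treat regular rules on finite sample spaces. They take convexity from the supremum representation, prove strict convexity by a mixture calculation, and prove the converse by a further calculation with subgradients.

The closest precedent is Agarwal (2014, Theorem 4), whose proof for binary outcomes also avoids subgradients and uses both inequalities of (5), one in each of two calculations. The converse there amounts to the decomposition

$$G(Q)-S(P,Q)=\big[G(P)+G(Q)-2G(M)\big]+2\big[G(M)-S(P,M)\big],\qquad M=\tfrac12P+\tfrac12Q,$$

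in which strict convexity makes the first bracket positive and propriety makes the second nonnegative. The decomposition presupposes that $G$ is finite. In Section 2 it is replaced by the observation that the two ends of (5) coincide, which requires no further calculation and no finiteness.

## References

Agarwal, S. (2014). Surrogate regret bounds for bipartite ranking via strongly proper losses. *Journal of Machine Learning Research*, **15**, 1653–1674. Theorem numbering as in arXiv:1207.0268.

Bao, H. and Takatsu, A. (2025). Proper losses regret at least 1/2-order. *Journal of Machine Learning Research*, **26**. arXiv:2407.10417.

Brehmer, J. (2017). Elicitability and its application in risk management. arXiv:1707.09604.

DeGroot, M. H. (1962). Uncertainty, information, and sequential experiments. *Annals of Mathematical Statistics*, **33**, 404–419.

Frongillo, R. M. and Kash, I. A. (2014). General truthfulness characterizations via convex analysis. In *Web and Internet Economics (WINE 2014)*. Theorem numbering as in arXiv:1211.3043.

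Gneiting, T. and Raftery, A. E. (2004). Strictly proper scoring rules, prediction, and estimation. Technical Report no. 463, Department of Statistics, University of Washington.

Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, **102**, 359–378.

Hendrickson, A. D. and Buehler, R. J. (1971). Proper scores for probability forecasters. *Annals of Mathematical Statistics*, **42**, 1916–1921.

McCarthy, J. (1956). Measures of the value of information. *Proceedings of the National Academy of Sciences*, **42**, 654–655.

Savage, L. J. (1971). Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, **66**, 783–801.

Waggoner, B. (2021). Linear functions to the extended reals. arXiv:2102.09552.

Waghmare, K. and Ziegel, J. (2025). Proper scoring rules for estimation and forecast evaluation. arXiv:2504.01781.
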